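# Uncertainty Quantification for Hawkes Networks without Stability: Mirror Networks and the Limits of Granger Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets for the edges of a Hawkes network can be valid whether or not the network is stable, but the guarantees that they shrink assume stability. We study what happens without this assumption, for exponential influence functions. For an irreducible influence matrix with any spectral radius $r$, the maximum likelihood estimate is consistent if and only if every eigenvalue with real part above $(1+r)/2$ has a one-dimensional eigenspace. When this condition fails, no other estimator removes the difficulty: the law of the entire infinite event history is absolutely continuous with respect to a mixture of explicit *mirror networks*, whose graphs can differ from the true one. In particular, there is no consistent estimator of a Hawkes network, and no consistent test of Granger causality, even for two nodes with known baselines and kernel. We also give a polyhedral confidence set that is valid at every sample size and has diameter $O_P(T^{-1/2})$ outside an explicit null set of networks.

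## 1 Introduction

Hawkes networks model events that trigger further events, such as neuronal spikes, infections and reposts. One node Granger-causes another exactly when the corresponding influence coefficient is nonzero [2]. Deciding whether an edge exists therefore requires uncertainty quantification for that coefficient.

Wang, Xie, Cuozzo, Mak and Xie [1] construct non-asymptotic confidence sets from the score martingale. Their coverage proof does not use stability, so it also applies to a growing epidemic or cascade. Their analysis of the width does assume stationarity, as does the classic interval [3]. This leaves a basic question open: given enough data, can the edges of a Hawkes network always be learned with confidence?

In this paper we show that the answer is no. Take two independent, identical, supercritical Hawkes processes. Their law on $[0,\infty)$ has the same null sets as a mixture of networks in which the two nodes excite each other. Any test that detects every real edge therefore reports a false edge here, with probability tending to one. The same happens in connected networks: a four-cycle cannot be told from a randomly weighted complete graph. The cause is not a lack of identifiability, since any two of these networks have mutually singular laws.

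**Contributions.** (1) We give a necessary and sufficient condition for consistency of the maximum likelihood estimate (MLE). It covers all irreducible networks, whether subcritical, critical or supercritical. (2) For every network that fails the condition, we construct its mirrors and prove that no procedure can separate the network from them. This is our main result. (3) We give an exactly polyhedral finite-sample confidence set that shrinks at rate $T^{-1/2}$ without knowing whether the network is stable.

**Related Work.** Recent theory for confidence intervals [4], estimating equations [5] and graph recovery [6, 7] assumes stability. Supercritical Hawkes inference has been studied for the connection probability of a large random graph [8, 9] and for detecting supercritical episodes [10]. We know of no earlier consistency criterion or impossibility theorem of the kind proved here.

The closest results concern Gaussian or additive-noise autoregressions. Least squares is consistent for broad classes of unstable systems [11, 12], but is inconsistent when an explosive root has several eigenvectors [13–16]. Our Theorem 3.1 is a point-process counterpart, and we borrow from that literature the word "regular" and the forward representation of explosive components. Those negative results concern one estimator, whereas Theorem 3.2 concerns all estimators.

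Three other ideas are classical. The threshold at half the growth rate comes from multitype branching processes [17]. Reflecting eigenvalues through a Riccati equation is standard in spectral factorization. The prototype of our mixture phenomenon is that a Pólya urn is a mixture of independent trials [18, 19].

## 2 Background

Let $N=(N^1,\dots,N^D)$, $D\ge2$, be a Hawkes process started from an empty history, with filtration $\mathcal F_t$. Time is scaled so that the influence function is $e^{-t}$. The intensity vector is

$$\lambda(t)=\mu+A\eta(t),\qquad \eta_j(t)=\int_{(0,t)}e^{-(t-s)}\,dN^j_s .$$

As in [1], the baseline $\mu>0$ is given and $A=(\alpha_{ij})\ge0$ is unknown. We write $r$ for the spectral radius of $A$, and $\mathbb P_A$ for the law of the whole path. For a matrix with negative entries, $\mathbb P_A$ denotes the model with inhibition, $\lambda=\mu+(A\eta)_+$. All these laws are equivalent on each $\mathcal F_T$. The observation time $T$ tends to infinity through the integers.

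### 2.1 Log-likelihood, score and information

The log-likelihood is a sum over the rows $\alpha_i$ of $A$, with terms

$$\ell_i(a)=\int_0^T\log(\mu_i+a^\top\eta)\,dN^i-\int_0^T(\mu_i+a^\top\eta)\,dt .$$

The MLE $\widehat A$ maximizes each concave function $\ell_i$ over $\mathbb R^D$, with $\log u=-\infty$ for $u\le0$. At the true parameter, the score and observed information are

$$S_i=\int_0^T\frac{\eta}{\lambda_i}\,(dN^i-\lambda_i\,dt),\qquad V_i=\int_0^T\frac{\eta\eta^\top}{\lambda_i^2}\,dN^i .$$

We write $\widehat V_i$ for the observed information at the MLE.

### 2.2 Growth of a supercritical network

An eigenvalue $z$ of $A$ is *large* if $\operatorname{Re}z>(1+r)/2$. The network is *regular* if every large eigenvalue has a one-dimensional eigenspace. When $r\le1$ there are no large eigenvalues, so the network is regular.

We call $A\ge0$ *growing* if $r>1$ and $Av=rv$ for some strictly positive $v$. This includes every irreducible matrix with $r>1$. A growing $A$ is similar to $r$ times a stochastic matrix, so $e^{(A-rI)t}$ converges exponentially fast to the spectral projection $\Pi_r$ of $r$.

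For a growing network put

$$\gamma=r-1,\qquad F=A-\tfrac{1+r}{2}I,\qquad y_t=e^{-\gamma t/2}\eta(t).$$

Let $U$ be the real spectral subspace of the large eigenvalues and $U'$ that of the others. Let $\Pi$ and $\Pi'$ be the corresponding projections, and let $m$ be the minimal polynomial of $F$ on $U$. For $\xi\in U$ define

$$K(\xi)=\operatorname{span}\{\xi,F\xi,F^2\xi,\dots\},\qquad \Sigma(\xi)=r\operatorname{diag}(\Pi_r\xi).$$

Let $\mathcal O$ be the open set of $\xi\in U$ with $\Pi_r\xi>0$ and $\dim K(\xi)=\deg m$. For $\xi\in\mathcal O$, the equality $K(\xi)=U$ holds exactly when $A$ is regular.

**Lemma 2.1.** *For a growing network, almost surely*

$$y_t=e^{Ft}\xi+x_t$$

*for a random $\xi\in\mathcal O$ and a process $x_t$ of at most polynomial growth. Moreover, $e^{-\gamma t}\operatorname{diag}\lambda(t)\to\Sigma(\xi)$ exponentially fast. The components of $x_t$ belonging to eigenvalues of $F$ off the imaginary axis are bounded in $L^2$.*

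## 3 Main Results

We first determine when the classic interval works. We then show that its failure cannot be repaired, and finally construct a non-asymptotic confidence set. Proofs are in the Appendix.

### 3.1 Asymptotic confidence intervals

**Theorem 3.1 (Consistency criterion).** *Let $A$ be irreducible or growing.*

*(a) If $A$ is regular, then $\widehat A$ exists with probability tending to one and $\widehat A\to A$ in probability.*

*(b) If $A$ is not regular, then*

$$\lim_{a\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P_A\big(\widehat A\text{ exists and }\|\widehat A-A\|\le a\big)=0 .$$

*(c) If $A$ is growing and regular, and no eigenvalue has real part $(1+r)/2$, then*

$$(\widehat\alpha_{ij}-\alpha_{ij})\big/\sqrt{(\widehat V_i^{-1})_{jj}}\ \Rightarrow\ \mathcal N(0,1).$$

*The denominator has order $T^{-1/2}$ unless $e_j\in U$, in which case it is exponentially small.*

### 3.2 Mirror networks

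Let $A$ be growing and not regular, and let $\xi\in\mathcal O$. Choose a matrix $R$ of full row rank with kernel $K(\xi)\oplus U'$. This kernel is invariant, so $RF=\bar FR$ for some $\bar F$, whose eigenvalues have positive real parts. Define

$$X=\int_0^\infty e^{-\bar Ft}R\,\Sigma(\xi)R^\top e^{-\bar F^\top t}dt,\qquad P(\xi)=R^\top X^{-1}R,$$

$$A^\xi=A-\Sigma(\xi)P(\xi).$$

We call $A^\xi$ a *mirror* of $A$. The matrix $P(\xi)$ does not depend on the choice of $R$ and is continuous in $\xi$.

**Lemma 3.1.** *Write $P=P(\xi)$, $\Sigma=\Sigma(\xi)$ and $\tau=\operatorname{tr}\bar F>0$. Then $\tau$ does not depend on $\xi$, and*

$$F^\top P+PF=P\Sigma P,\qquad \operatorname{tr}(\Sigma P)=2\tau. \tag{1}$$

*The mirror agrees with $A$ on $K(\xi)\oplus U'$, and each remaining eigenvalue $z$ is replaced by $1+r-z$. It depends on $\xi$ only through $K(\xi)$. If $A^\xi\ge0$, then it is growing and regular, with spectral radius $r$ and large subspace $K(\xi)$.*

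All mirrors have trace $\operatorname{tr}A-2\tau$, so they stay a fixed distance away from $A$.

**Theorem 3.2 (A network cannot be separated from its mirrors).** *Let $A$ be growing and not regular. Let $\pi$ be a continuous positive probability density on an open set $O\subseteq\mathcal O$, and put*

$$\mathbb Q=\int_O\mathbb P_{A^\zeta}\,\pi(\zeta)\,d\zeta .$$

*The following hold on the $\sigma$-field of the entire infinite path.*

*(a) $\mathbb P_A(\,\cdot\,\cap\{\xi\in O\})\ll\mathbb Q$. In particular, $\mathbb P_A\ll\mathbb Q$ when $O=\mathcal O$.*

*(b) If $A^\zeta\ge0$ for all $\zeta\in O$, then $\mathbb Q\ll\mathbb P_A$.*

**Corollary 1.** *Let $A$ be growing and not regular.*

*(i) An estimator that is consistent at almost every mirror converges under $\mathbb P_A$ to the random matrix $A^\xi\ne A$. If all mirrors are nonnegative, this applies to the MLE.*

*(ii) A test whose power tends to one at almost every mirror rejects under $\mathbb P_A$ with probability tending to one.*

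*(iii) Suppose the mirrors are nonnegative on some nonempty open set. Let $\mathcal C_T$ have coverage at least $1-\varepsilon>0$ at every nonnegative matrix. Then*

$$\inf_T\ \mathbb P_A(\mathcal C_T\text{ contains a mirror of }A)\ \ge\ c(A,\mu,\varepsilon)>0 .$$

*If all mirrors are nonnegative, one can take $c(A,\mu,\varepsilon)\to1$ as $\varepsilon\to0$.*

*Remark 1.* Each single mirror can be distinguished from $A$. Indeed, for growing $A$ and any other nonnegative matrix, Lemma A.3(a) gives $\sum_i\int_0^\infty(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2dt=\infty$, so the two laws are singular [23, Ch. IV]. The difficulty is that each path of $A$ looks like a path of *some* mirror.

### 3.3 Polyhedral confidence set with adapted weights

Following [1], we weight the events by the inverse of an information matrix computed from earlier data. We add $D$ weights concentrated near time $T$, which control the growing directions. Let

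$$n_t=1+\sum_j\eta_j(t),\qquad G_t=I+\int_0^t\frac{\eta\eta^\top}{n_s}\,ds,$$

and for $k=1,\dots,D$ let

$$z_k(t)=\operatorname{clip}\Big(\frac{t\,e_k^\top G_t^{-1}\eta(t)}{\sqrt T\,n_t}\Big),\qquad z_{D+k}(t)=\frac{e^{-k(T-t)}}{2\sqrt{n_t}} .$$

Here clip truncates to $[-\frac12,\frac12]$. Define $\mathcal C_{i,\varepsilon}$ as the set of $a\in\mathbb R^D$ such that, for all $k\le2D$,

$$\Big|\int_0^Tz_k\,\big(dN^i-(\mu_i+a^\top\eta)\,dt\big)\Big|\le\int_0^Tz_k^2\,dN^i+\ln\frac{4D}{\varepsilon}. \tag{2}$$

The constraints are linear in $a$, so an interval for $\alpha_{ij}$ is obtained from two linear programs, with no approximation.

**Theorem 3.3 (Confidence set).** *For every $A\ge0$ and every $T$, $\mathbb P_A(\alpha_i\in\mathcal C_{i,\varepsilon})\ge1-\varepsilon$. The diameter of $\mathcal C_{i,\varepsilon}$ is $O_P(T^{-1/2})$ in each of the following cases:*

- *$r<1$;*
- *$A$ is growing and regular, and no two eigenvalues, equal or not, sum to $1+r$.*

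*Remark 2.* These cases cover Lebesgue-almost every $A\ge0$. For small $\varepsilon$, neither spectral condition can simply be dropped, whatever valid set is used. In Example 1 below, the network fails only regularity and its mirrors fail only the condition on sums. By Theorem 3.2(a) and Corollary 1(iii), the diameter can vanish neither at that network nor at all of its mirrors.

## 4 Examples

In both examples every mirror is nonnegative. Hence $\mathbb P_A$ and $\mathbb Q$ are equivalent for $O=\mathcal O$, and no inhibition is involved.

**Example 1 (Independent outbreaks).** Let $A=rI$ with $r>1$. Then $K(\xi)=\mathbb R\xi$ and $\bar F=\frac\gamma2I$. The matrix $\Sigma P$ is $\gamma$ times the projection onto $\mathbf 1^\perp$ along $\xi$. With $p=\xi/\mathbf 1^\top\xi$, the vector of limiting shares of events,

$$A^\xi=I+(r-1)\,p\,\mathbf 1^\top .$$

The true nodes are independent, yet the MLE converges to a complete graph. Every entry differs from the truth, so the proof of Corollary 1(i) shows that no single entry is consistently estimable over all $A\ge0$. By Corollary 1(ii), no test of $\alpha_{12}=0$ with level below one is consistent against all alternatives. The same holds in every larger model, such as one with unknown kernels.

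**Example 2 (A connected network).** Let $C_4$ be the adjacency matrix of the four-cycle, and let $A=I+\kappa(3I+C_4)$ for any $\kappa>0$. Then $r=1+5\kappa$, and the double eigenvalue $1+3\kappa$ is large. The mirrors are

$$A-\kappa\,ll^\top,\qquad l=\tfrac1{\sqrt2}(\cos\theta,\sin\theta,-\cos\theta,-\sin\theta)^\top .$$

They put weights $\frac\kappa2\cos^2\theta$ and $\frac\kappa2\sin^2\theta$ on the two absent diagonals of the cycle.

## Broader Impact

In a growing system, a highly significant estimated edge can be an artifact of symmetry, and more data need not remove it. Irregular networks form a null set, but they include natural null hypotheses such as identical regions that do not interact. Our results assume a common exponential influence function. They do not classify reducible networks whose nodes grow at different rates, and Theorem 3.3 gives coverage but no rate when $r=1$.

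## Appendix A. Paths of a growing network

Constants $C,c>0$ may change from line to line, and in pathwise statements they may depend on the path. Integrals against counting processes are Stieltjes integrals, so they also make sense for anticipating integrands. We write $\|\cdot\|_T$ for the norm of $L^2[0,T]$.

Put $h_t=e^{-\gamma t/2}$, $\sigma_i(t)=h_t^2\lambda_i(t)$, $dB_i=h_t(dN^i-\lambda_i\,dt)$ and $d\tilde B=dB+h_t\mu\,dt$. Then

$$dy=Fy\,dt+d\tilde B,\qquad d\langle B_i\rangle=\sigma_i\,dt,\qquad d[B_i]=\sigma_i\,dt+h_t\,dB_i . \tag{3}$$

**Proof of Lemma 2.1.** Since $\mathbb E\eta(t)=\int_0^te^{(A-I)s}\mu\,ds$, the mean of $\sigma_i(t)$ is bounded. Solving (3) gives the decomposition, with

$$\xi=\int_0^\infty e^{-Fs}\Pi\,d\tilde B_s,\qquad x_t=\int_0^te^{F(t-s)}\Pi'\,d\tilde B_s-\int_t^\infty e^{F(t-s)}\Pi\,d\tilde B_s .$$

The Itô isometry gives the $L^2$ bounds. Doob's inequality and Borel–Cantelli give polynomial growth. Thus $e^{-\gamma t}\eta(t)=e^{(A-rI)t}\xi+h_tx_t$ converges exponentially fast to $\Pi_r\xi$, which is therefore nonnegative. The convergence of the intensities follows.

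It remains to show $\xi\in\mathcal O$. By the cluster representation [20],

$$\xi=\sum_k e^{-(A-I)t_k}\xi_k .$$

Here the $t_k$ are the Poisson immigration times, and the marks $\xi_k$ are independent. For an immigrant at node $j$, the mark is the limit of the $L^2$-bounded martingale $e^{-(A-I)t}\Pi\eta(t)$ of its own cluster, so it has mean $\Pi e_j$.

Let $l$ be a nonzero linear form on $U$, and choose $j$ with $l(\Pi e_j)\ne0$. With positive probability the analytic function $t\mapsto l(e^{-(A-I)t}\xi_k)$ is nonzero at $0$, and then it is nonzero almost everywhere. So $l(\xi)$ is infinitely divisible with infinite Lévy measure. Such a law has no atoms [21, Thm. 27.4], so $\xi$ avoids any given proper subspace of $U$.

Each coordinate of $\Pi_r\xi$ is a nonzero form, because $\Pi_rv=v>0$. Also, $\dim K(\xi)<\deg m$ only if $(m/q)(F)\xi=0$ for an irreducible factor $q$ of $m$. These are finitely many proper subspaces. ∎

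**Localization.** By Lemma 2.1, the predictable processes $\sigma_i$, $1/\sigma_i$ and $h_t|y_t|$ are bounded along almost every path. Stopping when one of them exceeds a large constant changes nothing on an event of probability close to one. We do this without comment when estimating stochastic integrals. Then $B$ has bounded jumps and bounded bracket density. In particular, for $0\le s\le1$,

$$y_{k+s}=e^{Fs}y_k+\nu_k(s), \tag{4}$$

where $\sup_s|\nu_k(s)|$ has all moments bounded uniformly in $k$.

The next lemma lets us choose parameters after seeing the path.

**Lemma A.1.** *Let $H^\theta$ be predictable processes indexed by a bounded subset of a Euclidean space. Suppose that, for a deterministic $C$, almost surely $\theta\mapsto H^\theta_t$ is $e^{Ct}$-Lipschitz for all large $t$. Fix $c>0$. Then almost surely, for all large $k$ and all $\theta$,*

$$\sup_{[k,k+1]}|H^\theta|\le e^{-ck}\quad\Longrightarrow\quad\Big|\int_k^{k+1}H^\theta\,dB_i\Big|\le e^{-ck/2}.$$

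*Proof.* Truncate $H^\theta$ at $\pm e^{-ck}$. By the Burkholder–Rosenthal inequality, the truncated integral has $L^p$ norm at most $C_pe^{-ck}$. Take a net of parameters with mesh $e^{-C'k}$, which has $e^{O(k)}$ points. For large $p$, Markov's inequality and Borel–Cantelli give the bound $\frac12e^{-ck/2}$ on the net for all large $k$.

The total variation of $B_i$ on $[k,k+1]$ has mean $O(e^{\gamma k/2})$, so it is eventually at most $e^{\gamma k}$. Choosing $C'>C+\gamma+c$ extends the bound to all $\theta$. ∎

Write $L_T(A')$ for the density of $\mathbb P_{A'}$ with respect to $\mathbb P_A$ on $\mathcal F_T$.

**Lemma A.2 (Likelihood identity).** *Let $A$ be growing. Almost surely, for all $C,c>0$ there is a finite $C'$ with the following property. Let $P$ be symmetric and $\Sigma$ diagonal, with norms at most $C$ and with $F^\top P+PF=P\Sigma P$. If*

$$|Py_t|\le C(1+t)^C\quad\text{and}\quad\max_i|\sigma_i(t)-\Sigma_{ii}|\le Ce^{-ct}\qquad\text{for all }t\le T, \tag{5}$$

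*then*

$$\Big|\log L_T(A-\Sigma P)+\tfrac12y_T^\top Py_T-\tfrac T2\operatorname{tr}(\Sigma P)\Big|\le C'. \tag{6}$$

*Proof.* It suffices to treat rational $C,c$. Put $g=Py$ and $\rho_i=\Sigma_{ii}/\sigma_i$. There is a finite $k_0$, independent of $P,\Sigma,T$, such that on $[k_0,T]$ the positive part in the new intensity $\lambda'$ is inactive and

$$\lambda_i'/\lambda_i=1-h\rho_ig_i,\qquad |h\rho_ig_i|\le\tfrac12 .$$

Any fixed initial interval contributes a bounded amount to (6), because all intensities are at least $\mu$. After $k_0$, Itô's formula shows that the expression inside (6) has differential $\sum_iH_i\,dB_i+b\,dt$, where

$$H_i=h^{-1}\log(1-h\rho_ig_i)+g_i+\tfrac h2P_{ii},$$

$$b=\sum_i\frac{\sigma_i}{h^2}\big[\log(1-h\rho_ig_i)+h\rho_ig_i\big]+g^\top Fy+h\,g^\top\mu+\tfrac12\sum_iP_{ii}(\sigma_i-\Sigma_{ii}).$$

The first sum in $b$ equals $-\frac12\sum_i\sigma_i\rho_i^2g_i^2+O(h|g|^3)$. The Riccati equation gives $g^\top Fy=\frac12g^\top\Sigma g$. These two terms cancel to leading order, so

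$$|H_i|+|b|=O\Big(\big(h+\max_j|\sigma_j-\Sigma_{jj}|\big)(1+|g|)^3\Big).$$

By (5) this decays exponentially, so $\int b\,dt$ is bounded. Lemma A.1 with $\theta=(P,\Sigma)$ bounds $\int H_i\,dB_i$. To make $H_i$ Lipschitz for all parameter values, replace $\log u$ by $\log\max(u,\frac12)$. ∎

**Lemma A.3 (Information and score).** *Let $A$ be growing and $\Sigma=\Sigma(\xi)$. Uniformly in $\delta\in\mathbb R^D$:*

*(a) $|\delta|^2\le O_P(1/T)\,\|\delta^\top y\|_T^2$.*

*(b) $\delta^\top V_i\delta=(1+o_P(1))\,\|\delta^\top y\|_T^2/\Sigma_{ii}$.*

*(c) $|\delta^\top S_i|\le O_P(\sqrt{\log T})\,\|\delta^\top y\|_T+O_P(T)\,|\Pi^\top\delta|$.*

*(d) If $A$ is regular, then $|\Pi^\top\delta|\le O_P(e^{-cT})\,\|\delta^\top y\|_T$.*

*Proof.* (a) Let $\mathcal P$ be the orthogonal projection in $L^2[0,1]$ that removes the span of the entries of $e^{Fs}$. By (4),

$$\int_k^{k+1}yy^\top dt\ \succeq\ Q_k:=\int_0^1(\mathcal P\nu_k)(\mathcal P\nu_k)^\top ds .$$

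The $Q_k$ have bounded second moments. By the Itô isometry and $\sigma_i\to\Sigma_{ii}$, the conditional mean $\mathbb E[Q_k\mid\mathcal F_k]$ converges in probability. Its limit is the mean obtained when $\tilde B$ is a Brownian motion with covariance $\Sigma$. That matrix is positive definite, because for Brownian noise and $\delta\neq0$ the function $\delta^\top\nu_k$ is not smooth. The martingale law of large numbers gives (a).

(b) We have $V_i=\int yy^\top\sigma_i^{-2}\,d[B_i]$. Apply Lemma A.1 to $h_t(\delta^\top y_t)^2$ for $|\delta|\le1$, and use homogeneity. For all large $k$ and all $\delta$,

$$\Big|\int_k^{k+1}(\delta^\top y)^2(d[B_i]-\sigma_i\,dt)\Big|\le e^{-ck}\Big(|\delta|^2+\sup_{[k,k+1]}(\delta^\top y)^2\Big).$$

By (4) and equivalence of norms in finite dimension, the supremum is eventually at most $C\int_k^{k+1}(\delta^\top y)^2dt+Ck^2|\delta|^2$. Sum over $k$ and use $\sigma_i\to\Sigma_{ii}$. Terms of size $O(|\delta|^2)$, including those from a fixed initial interval, are negligible by (a).

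(c) Decompose

$$\delta^\top y=f+g+\delta^\top\Pi x,\qquad f(t)=\delta^\top e^{Ft}\xi,\qquad g=\delta^\top\Pi'y .$$

The function $f$ solves $m(d/dt)f=0$. This solution space is deterministic, finite-dimensional and translation invariant, and its exponents have positive real parts. Hence

$$|f(t)|\le Ce^{-c(T-t)}\|f\|_T\qquad(t\le T). \tag{7}$$

We first show that $f$ and $g$ are nearly orthogonal. Let $\mathcal E$ be the span of the entries of $e^{Ft}\Pi'$, and put

$$\chi(b)=\sup_{0\ne p\in\mathcal E}\ p(b)^2/\|p\|_b^2 .$$

Translation invariance makes $\chi$ nonincreasing. Also, $\chi$ is the derivative in $b$ of the log-determinant of the Gram matrix on $[0,b]$ of a basis of $\mathcal E$. This log-determinant is $O(\log b)$, since the basis grows polynomially. Thus $\chi(b)\to0$.

Fix $a<b$. On $[T-b,T]$, the function $g$ equals an element of $\mathcal E$ plus an error of size $O_P(1)|\Pi'^\top\delta|$. By (a), the error is $o_P(1)\|g\|_T$. Therefore

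$$\int_{T-a}^Tg^2\,dt\le\big(a\chi(b-a)+o_P(1)\big)\|g\|_T^2 .$$

Combine this with (7), and let $b\to\infty$ and then $a\to\infty$. We obtain $\int_0^Tfg\,dt=o_P(1)\|f\|_T\|g\|_T$. So, with probability tending to one,

$$\|f\|_T+\|g\|_T\le2\|\delta^\top y\|_T+O_P(\sqrt T)\,|\Pi^\top\delta|. \tag{8}$$

Now $S_i=\int y\,\sigma_i^{-1}dB_i$, and we bound its three parts.

- Expanding $f$ in a deterministic orthonormal basis of the solution space gives $\int f\sigma_i^{-1}dB_i=O_P(1)\|f\|_T$.
- For a unit vector $\delta=\Pi'^\top\delta$, the martingale $\int g\,\sigma_i^{-1}dB_i$ has bounded jumps. With probability close to one its bracket lies in $[cT,T^C]$. Apply Bernstein's inequality on dyadic ranges of the bracket and on a net with polynomially small mesh. This gives the uniform bound $O_P(\sqrt{\log T})\|g\|_T$.
- On $[k,k+1]$ we have $\Pi x_{k+s}=e^{Fs}\Pi x_k+\Pi\nu_k(s)$. The integral of the first term is a product of two $L^2$-bounded variables. That of the second is an $L^2$-bounded Itô integral. Hence $\int_0^T\Pi x\,\sigma_i^{-1}dB_i=O_P(T)$.

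Together with (8), these bounds prove (c).

(d) If $K(\xi)=U$, then $|\Pi^\top\delta|\le C\|f\|_{L^2[0,1]}$. By (7),

$$|\Pi^\top\delta|\le Ce^{-cT}\|f\|_T . \tag{9}$$

Insert (8) and absorb its last term. ∎

## Appendix B. Proofs of the main results

**Proof of Lemma 3.1.** The trace of $F$ on $K(\xi)$ is the sum of the roots of $m$, so $\tau$ is constant. The identity $\bar FX+X\bar F^\top=R\Sigma R^\top$ gives (1), and also

$$R(F-\Sigma P)=-X\bar F^\top X^{-1}R .$$

Since $P$ vanishes on $\ker R$, the spectral claims follow. The vector $\Pi_r\xi$ lies in $K(\xi)$, so it is a positive eigenvector of $A^\xi$ with eigenvalue $r$. The large subspace $K(\xi)$ is cyclic, which gives regularity.

Finally, if $\zeta\in\mathcal O$ and $K(\zeta)=K(\xi)$, then $\zeta=p(F)\xi$ for a polynomial $p$. So $\Sigma(\zeta)$ is a positive multiple of $\Sigma(\xi)$, and this factor cancels in $\Sigma P$. ∎

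**Proof of Theorem 3.2.** Let $\mathbb B_W$ denote the unit ball of a subspace $W$. For every $\zeta\in\mathcal O$, the map induced by $e^{-FT}$ on $U/K(\zeta)$ has determinant $e^{-\tau T}$. The idea is that the mirrors which fit the path occupy a volume of order $e^{-\tau T}$, and each has likelihood ratio of order $e^{\tau T}$.

(a) Work under $\mathbb P_A$ on $\{\xi\in O\}$. For a small path-dependent $a>0$, put

$$\mathcal S_T=\xi+a\,\mathbb B_{K(\xi)}+e^{-FT}\mathbb B_U .$$

For large $T$ this set lies in a fixed compact subset of $O$. By Fubini's theorem over $U/K(\xi)$, its volume is at least $ce^{-\tau T}$.

Each $\zeta\in\mathcal S_T$ has the form $p(F)\xi+e^{-FT}u_0$, where $|u_0|\le1$ and $p$ is close to the constant polynomial $1$. Since $p(F)$ commutes with $e^{-FT}$,

$$\zeta=p(F)\xi',\qquad \xi'=\xi+e^{-FT}u,\qquad |u|\le2 .$$

For large $T$, Lemma 3.1 gives $A^\zeta=A^{\xi'}$. The matrix $P(\xi')$ annihilates $e^{Ft}\xi'$, so

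$$P(\xi')y_t=P(\xi')\big(\Pi x_t-e^{-F(T-t)}u\big).$$

Also $\|\Sigma(\xi')-\Sigma(\xi)\|\le Ce^{-cT}$. Thus (5) holds for the pair $(P(\xi'),\Sigma(\xi'))$, uniformly in $\zeta$ and $T$. Lemma A.2 and (1) give

$$\log L_T(A^\zeta)\ge\tau T-C(1+|\Pi x_T|^2).$$

Integrating over $\mathcal S_T$,

$$\bar L_T:=\int_OL_T(A^\zeta)\,\pi(\zeta)\,d\zeta\ \ge\ c\,e^{-C|\Pi x_T|^2}.$$

So $1/\bar L_T$ is tight on $\{\xi\in O\}$. Now $\bar L_T$ is the density of $\mathbb Q$ on $\mathcal F_T$. Hence for each $\epsilon>0$ there is a deterministic $M$ such that

$$\mathbb P_A(E\cap\{\xi\in O\})\le\epsilon+M\,\mathbb Q(E)$$

for all $E\in\bigcup_T\mathcal F_T$. The monotone class theorem extends this to all events, which proves (a).

(b) Draw $\zeta$ from $\pi$, and then a path from $\mathbb P_{A^\zeta}$. The symbols $F,U,\Pi,L_T$ still refer to $A$.

By Lemma 3.1 we may apply Lemma 2.1 to $A^\zeta$. It gives $y_t=e^{Ft}\xi+x_t$ with $\xi\in\mathcal O$ and $K(\xi)=K(\zeta)$. Three facts follow.

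First, $Z_T:=e^{-FT}\Pi y_T\to\xi$.

Second, $\operatorname{dist}(\Pi y_T,K(\zeta))$ is tight. Indeed, it is comparable to $|Ry_T|$, and the mirror drift $F^\zeta=F-\Sigma(\zeta)P(\zeta)$ is stable on $\mathbb R^D/\ker R$.

Third, by (1) the pair $(-P(\xi),\Sigma(\xi))$ solves the Riccati equation for $F^\zeta$. It satisfies (5), and it transforms $A^\zeta=A^\xi$ back into $A$. Lemma A.2 applied to $A^\zeta$ therefore gives $\sup_Te^{-\tau T}L_T(A^\zeta)<\infty$.

Given $\epsilon>0$, we can thus choose compact sets $\mathcal K\subset O$ and $\mathcal K'\subset\mathcal O$, and a constant $M$, with the following property. For every large $T$, with probability at least $1-\epsilon$, we have $Z_T\in\mathcal K'$ and $\zeta$ belongs to

$$\mathcal S_T'=\big\{\zeta'\in\mathcal K:\ L_T(A^{\zeta'})\le Me^{\tau T},\ \operatorname{dist}(\Pi y_T,K(\zeta'))\le M\big\}.$$

This set is determined by the data up to time $T$.

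We bound its volume when $Z_T\in\mathcal K'$. If $\zeta'\in\mathcal S_T'$, then $K(\zeta')$ contains a vector $Z_T+e^{-FT}u$ with $|u|\le M$. For large $T$ that vector lies in a fixed compact subset of $\mathcal O$, so it generates $K(\zeta')$. Hence

$$\zeta'=p(F)(Z_T+e^{-FT}u)$$

for a polynomial $p$ of degree less than $\deg m$ with uniformly bounded coefficients. So $\mathcal S_T'$ is a uniformly bounded subset of $K(Z_T)+Ce^{-FT}\mathbb B_U$. It follows that $\pi(\mathcal S_T')\le M'e^{-\tau T}$ for a deterministic $M'$.

For $E\in\mathcal F_T$ we obtain

$$\mathbb Q(E)\le\epsilon+\mathbb E_A\Big[1_E\,1_{\{Z_T\in\mathcal K'\}}\int_{\mathcal S_T'}L_T(A^{\zeta'})\pi(\zeta')\,d\zeta'\Big]\le\epsilon+MM'\,\mathbb P_A(E).$$

The conclusion follows as in (a). ∎

**Proof of Theorem 3.1.** Whenever $|\delta^\top\eta/\lambda_i|\le\frac12$ on $[0,T]$,

$$\ell_i(\alpha_i+\delta)-\ell_i(\alpha_i)\le\delta^\top S_i-\tfrac14\delta^\top V_i\delta . \tag{10}$$

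*(a), growing case.* The ratio $\eta/\lambda_i$ is bounded along the path. By Lemma A.3, with probability tending to one, the right side of (10) is negative on the sphere $|\delta|=T^{-1/4}$ and $V_i\succ0$. By concavity there is a unique maximizer, and it lies inside the sphere.

*(a), irreducible case with $r\le1$.* Here $\mathbb En_t\le C(1+t)$, so $\sup_{t\le T}n_t$ is polynomially bounded with probability tending to one. For $s\le2$ write

$$\eta(k+s)=e^{(A-I)s}\eta(k)+\int_0^se^{(A-I)u}\mu\,du+\nu_k'(s).$$

The Burkholder–Rosenthal and Gronwall inequalities bound each conditional $L^p$ norm of $\sup_s|\nu_k'(s)|$ by $C_p\sqrt{n_k}$. So, with probability tending to one, this supremum is at most $T^{0.01}\sqrt{n_k}$ for all $k\le T$.

Irreducibility makes $e^{(A-I)s}$ strictly positive for $s>0$. Hence on $[k+1,k+2]$,

$$\lambda_i\ge\max\big(\mu_i,\ cn_k-CT^{0.01}\sqrt{n_k}\big)\ge c'n_kT^{-0.02}.$$

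It follows that $\sup_{t\le T}|\eta|/\lambda_i\le CT^{0.03}$ with probability tending to one.

Likewise, $\mathbb E[\lambda_j(k+s)\mid\mathcal F_k]\ge cn_k$ for all $j$ and $s\in[\frac12,1]$. Let $\mathcal P$ remove the span of the smooth terms in the decomposition of $\eta(k+s)$. As in Lemma A.3(a), for unit $\delta$ the conditional mean of $\int_0^1(\mathcal P\delta^\top\nu'_k)^2ds$ is at least $cn_k$. The Paley–Zygmund inequality and the moment bounds give

$$\mathbb P\Big(\int_k^{k+1}(\delta^\top\eta)^2\lambda_i^{-1}dt\ge c\ \Big|\ \mathcal F_k\Big)\ge c .$$

Put $W(\delta)=\int_0^T(\delta^\top\eta)^2\lambda_i^{-1}dt$. Apply the inequalities of Azuma and Bernstein on a net of unit vectors with polynomially small mesh, using dyadic ranges of $W$ for the latter. With probability tending to one, for all unit $\delta$,

$$W(\delta)\ge cT,\qquad \delta^\top V_i\delta\ge\tfrac12W(\delta),\qquad |\delta^\top S_i|\le T^{0.1}\sqrt{W(\delta)} .$$

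The right side of (10) is again negative on the sphere $|\delta|=T^{-1/4}$.

*(b)* An irregular network has $r>1$, so here it is growing. By (10) and Lemma A.3, for small $a$ the gain in log-likelihood over the ball of radius $a$ around $A$ is at most $O_P(\log T)+a\,O_P(T)$.

Apply Lemma A.2 with $(P(\xi),\Sigma(\xi))$. On $[k_0,T]$, the matrix $A^\xi$ gains $\tau T-O_P(1)$. Choose a path-dependent $\theta\in(0,1)$ so small that the linear intensities of $A+\theta(A^\xi-A)$ are positive on $[0,k_0]$. By concavity, this matrix gains at least $\theta\tau T-O_P(1)$ on $[0,T]$. Comparing the two gains proves (b).

*(c)* Now $F$ is stable on $U'$. Put $y'=\Pi'y$. After localization it has bounded moments of all orders, so $|y'_t|=O(t^{1/4})$ almost surely. Itô's formula for $y'y'^\top$ and the martingale strong law give

$$\frac1t\int_0^ty'y'^\top ds\ \to\ \Gamma:=\int_0^\infty e^{Fa}\Pi'\Sigma(\xi)\Pi'^\top e^{F^\top a}da\qquad\text{a.s.} \tag{11}$$

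Define

$$J=\int_0^\infty e^{-Fa}\xi\xi^\top e^{-F^\top a}da,\qquad \Delta_T=e^{-FT}\Pi+T^{-1/2}\Pi' .$$

The cross terms in $\Delta_T(\int_0^Tyy^\top dt)\Delta_T^\top$ are $O_P(T^{-1/2})$. So Lemma A.3(b) gives

$$\Delta_TV_i\Delta_T^\top\to\Omega:=(J+\Gamma)/\Sigma_{ii}(\xi).$$

The matrix $\Omega$ is positive definite, because $J$ has range $K(\xi)=U$ and $\Gamma$ has range $U'$.

We use the following theorem [22]. Let $S$ be a martingale and let $\Delta_T\to0$ be deterministic matrices. Suppose that the largest jump of $\Delta_TS$ on $[0,T]$ tends to zero in $L^1$, and that $\Delta_T[S]_T\Delta_T^\top\to\Omega$ in probability. Then $\Delta_TS_T$ converges stably to $\mathcal N(0,\Omega)$.

It applies to the localized score, which has bounded jumps and quadratic variation $V_i$. By (a) and the boundedness of $\eta/\lambda_i$, the negative Hessian between $\alpha_i$ and $\widehat\alpha_i$ is $(1+o_P(1))V_i$ as a quadratic form. With the deterministic unit vectors $u_T=\Delta_Te_j/|\Delta_Te_j|$, the studentized error equals

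$$u_T^\top\Omega^{-1}\Delta_TS_i\big/\sqrt{u_T^\top\Omega^{-1}u_T}+o_P(1).$$

This converges to $\mathcal N(0,1)$ along every subsequence on which $u_T$ converges, and hence along the whole sequence. The standard error has order $|\Delta_Te_j|$. ∎

**Proof of Corollary 1.** If $\nu_1\ll\nu_2$ are finite measures, then $\nu_2(E_T)\to0$ implies $\nu_1(E_T)\to0$.

For (i), cover $\mathcal O$ by countably many balls $O$ on which $A^\zeta$ varies by less than $a$. Under the mixture over one ball, the estimator is within $2a$ of the mirror at its center with probability tending to one. By Theorem 3.2(a), the same holds under $\mathbb P_A$ on $\{\xi\in O\}$. Since $a$ is arbitrary, the estimator converges to $A^\xi$. Nonnegative mirrors are growing and regular, so the MLE is consistent at them.

For (ii), apply Theorem 3.2(a) with $O=\mathcal O$ to the acceptance events.

For (iii), the event in question has $\mathbb Q$-probability at least $1-\varepsilon$ for every $T$. Theorem 3.2(b) gives the positive lower bound. Theorem 3.2(a) with $O=\mathcal O$ gives its limit as $\varepsilon\to0$. ∎

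**Proof of Theorem 3.3.** *Coverage.* For predictable $|z|\le\frac12$, the process

$$\exp\Big(\int\log(1+z)\,dN^i-\int z\lambda_i\,dt\Big)$$

is a supermartingale. This is the exponential martingale of [1] in another parametrization. Use $\log(1+z)\ge z-z^2$, Markov's inequality, and a union bound over the $4D$ weights $\pm z_k$.

For the diameter, let $\delta$ be the difference of two points of the set. By (2),

$$\Big|\int_0^Tz_k\,\delta^\top\eta\,dt\Big|\le2\int_0^Tz_k^2\,dN^i+2\ln\frac{4D}\varepsilon . \tag{12}$$

*Case $r<1$.* By ergodicity, $G_t/t$ has a limit. It is positive definite, since no nonzero linear form in $\eta$ vanishes identically. As $\eta/n$ is bounded, the clipping is eventually inactive and the right side of (12) is $O_P(1)$ for $k\le D$. Also $T^{-1/2}\int_0^Tz_k\eta\,dt\to e_k$. Hence $|\delta|=O_P(T^{-1/2})$.

*Growing case.* The condition on sums excludes eigenvalues with real part $(1+r)/2$, so (11) holds. Let $\omega_t=e^{\gamma t}/n_t$, which has a positive limit $\omega$, and put $q_t=t\,\omega_tG_t^{-1}y_t$. Before clipping, $z_k=h_tq_{t,k}/\sqrt T$ for $k\le D$.

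Use coordinates adapted to $U\oplus U'$, with blocks labelled $u$ and $s$, and dual coordinates for $q$ and $\delta$. For a small $c>0$ put

$$w_t=1+|y^s_t|+\int_0^te^{-ca}|y^s_{t-a}|\,da,\qquad \kappa(a)=(e^{-F_ua}\xi)^\top J^{-1}\xi .$$

The process $w_t$ is bounded in $L^2$ and is $O(t^{1/4})$ almost surely. Since $dG_t=\omega_ty_ty_t^\top dt$, almost surely

$$e^{-F_ut}G_{uu}e^{-F_u^\top t}\to\omega J,\qquad G_{ss}/t\to\omega\Gamma,$$

$$G_{su}e^{-F_u^\top t}=\omega\int_0^ty^s_{t-a}(e^{-F_ua}\xi)^\top da+o(w_t).$$

In particular, $G_{su}G_{uu}^{-1}G_{us}=O(w_t^2)=o(t)$. Block inversion shows that $q_t^u$ is exponentially small and that

$$q_t^s=\Gamma^{-1}\Big(y_t^s-\int_0^t\kappa(a)\,y^s_{t-a}\,da\Big)+o(w_t).$$

So the clipping is eventually inactive, and the right side of (12) is $O_P(1)$ for every $k$.

By (11) and the martingale law of large numbers, the time average of $y^s_t(y^s_{t-a})^\top$ tends to $e^{F_sa}\Gamma$ for each $a$. Since $\kappa$ decays exponentially,

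$$\frac1T\int_0^Ty^s(q^s)^\top dt\to\Theta(-F_s),\qquad \Theta(x):=1-\int_0^\infty e^{-xa}\kappa(a)\,da . \tag{13}$$

The function $\Theta$ is rational with denominator $m(-x)$, and $\Theta(\infty)=1$. The definition of $J$ gives $\Theta(F_u)\xi=0$. Since $\xi$ is cyclic, $m$ divides the numerator, and so

$$\Theta(x)=\pm\,m(x)/m(-x).$$

Thus $\Theta(-F_s)$ is invertible exactly when no eigenvalue of $F_s$ is the negative of an eigenvalue of $F_u$. Our assumption on sums guarantees this.

Let $f(t)=\delta^\top e^{Ft}\xi$. The Laplace transform of $a\mapsto f(T-a)$ is rational with a numerator of degree less than $D$. Its values at $1,\dots,D$ therefore determine $f$. They bound $\|f\|_T$ up to a constant, uniformly in $T$ by translation invariance. Now use the last $D$ constraints in (12), together with (7), $\omega_t\to\omega$ and the $L^2$ bound on $x$. They give

$$\|f\|_T\le O_P(1)(1+|\delta|).$$

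By (9), $|\delta_u|\le O_P(e^{-cT})(1+|\delta|)$.

Finally, $\delta^\top y=\delta_s^\top y^s+f+\delta_u^\top x^u$. The first $D$ constraints, with (7) and (13), give

$$T|\delta_s|\le O_P(\sqrt T)+O_P(1)\|f\|_T+O_P(T)|\delta_u| .$$

Combining the last three bounds yields $|\delta|=O_P(T^{-1/2})$, uniformly over pairs of points in the set. ∎
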